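# A Local Converse to Discrete Convexity in Network Flows with Parallel Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murota–Shioura (2005) proved that the optimal value of a network flow problem is L♮-convex in the weights of $k$ "parallel" arcs. We construct networks showing that this conclusion is nearly best possible around the quadratic form $Q$ of the complete graph. The function $Q+h$ on $\mathbf Z^k$ is L♮-convex for every $h$ with first differences at most $\delta$ if and only if $\delta\le 1/2$. We show that for $\delta\le 1/(112\ln(k+1))$, every such function agrees, on any prescribed finite set, with the optimal value of a network with integer weights and real capacities. We also show that every $C^2$ function whose Hessian satisfies the L♮-convexity inequalities strictly is locally a uniform limit of optimal value functions. For fixed $k$, the 1-Lipschitz optimal value functions on a cube have metric entropy of the same order as all 1-Lipschitz convex functions.

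**Keywords:** network flow, discrete convexity, submodularity, realizability, metric entropy

## 1 Introduction

This paper asks how much more can be said about the optimal value function of the network flow problem than that it is discretely convex. Gale–Politof [6] established its submodularity on "parallel" arcs, and Murota–Shioura [13] strengthened this to L♮-convexity in the weights and M♮-concavity in the capacities. Any further strengthening must hold for every function that a network produces. We limit such improvements by constructing networks that produce an arbitrary perturbation of a fixed quadratic function. The perturbation may be almost as large as L♮-convexity permits.

### 1.1 Weights of Parallel Arcs

Let $N$ be the incidence matrix of a directed graph. For real weights $w$ and real bounds $d\le c$ on the arcs, put

$$F^{\rm NF}=\max\{w^{\rm T}\xi\mid N\xi=\mathbf 0,\ d\le \xi\le c\}.\tag{1.1}$$

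An arc set $P$ is *parallel* if no simple cycle traverses two of its arcs in the same direction. Arcs leaving a common vertex form an example.

**Theorem 1.1** (Murota–Shioura [13]). *If $P$ is parallel, then $F^{\rm NF}$ is L♮-convex in $w_P$ and M♮-concave in $c_P$.*

Throughout, $k\ge2$. A *network function* is a function $w_P\mapsto F^{\rm NF}$ on $\mathbf R^k$ arising from a feasible problem (1.1) and a parallel set $P$ of $k$ arcs. It has *integer weights* if the weights outside $P$ are integers. With the convention $w_0=0$, let

$$Q(w)=\frac12\sum_{0\le i<j\le k}(w_i-w_j)^2 .$$

For $h:\mathbf Z^k\to\mathbf R$, let $\|h\|_\Delta$ be the supremum of $|h(w+u)-h(w)|$, where $w\in\mathbf Z^k$ and $u$ is a coordinate unit vector or the all-one vector $\mathbf 1$. Our main result is part (ii) of the following theorem.

**Theorem 1.2.**
(i) *$Q+h$ is L♮-convex for all $h$ with $\|h\|_\Delta\le\delta$ if and only if $\delta\le1/2$.*
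(ii) *Suppose that $\|h\|_\Delta\le 1/(112\ln(k+1))$. For every finite $D\subseteq\mathbf Z^k$, some network function with integer weights equals $Q+h$ on $D$.*

Thus no property of network functions, however many points it involves, can reduce the radius allowed by Theorem 1.1 by more than a factor $O(\log k)$.

The closest earlier results concern quadratic forms and set functions. L♮-convex quadratic forms are energies of linear resistor networks [12]. Submodular functions of three Boolean variables are minimum cut functions (Billionnet–Minoux [2]), but some of four variables are not (Živný–Cohen–Jeavons [18]). Krauthgamer–Rika [10] used small changes of capacities to show that terminal cut functions have $2^{\Omega(k)}$ degrees of freedom. General synthesis theorems for nonlinear circuits use transformers [5] or amplifiers [16], neither of which is available in (1.1). We know of no published radius as in (ii) that is independent of $D$, even for $k=3$, or that is better than exponentially small in $k$ for $D=\{0,1\}^k$.

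A second use of the construction handles perturbations with bounded second derivatives.

**Theorem 1.3.** *Let $f:\mathbf R^k\to\mathbf R$ be such that $Q-f$ and $f-(1-1/k^2)Q$ are convex. On every finite $D\subseteq\mathbf Z^k$, $f$ equals a network function with integer weights. Moreover, $f$ is a locally uniform limit of network functions. Both conclusions fail for some $f$ if $1/k^2$ is replaced by a number greater than $2/(k+1)$.*

Theorem 1.2 also gives a lower bound on the length of any approximate description of optimal values. The *$\varepsilon$-entropy* of a class of functions is the logarithm of the least number of sup-norm balls of radius $\varepsilon$ that cover it.

**Theorem 1.4.** *Fix $k$, and consider the network functions that vanish at $\mathbf 0$ and are 1-Lipschitz on $[0,1]^k$. Their $\varepsilon$-entropy on $[0,1]^k$ is $\Theta(\varepsilon^{-k/2})$ as $\varepsilon\to0$.*

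By Bronshtein's theorem [4], this is also the order for all convex functions with the same normalization.

### 1.2 Extension to Capacities and Complements

Write $F^{\rm LP}$ for the value (1.1) when $N$ is an arbitrary totally unimodular matrix. A *circuit* is a nonzero vector of minimal support in the kernel of $N$. A set $S$ of columns is a set of *complements* if no circuit has entries of both signs on $S$. By [13, Theorem 1.6], $F^{\rm LP}$ is M♮-convex in $w_S$ and L♮-concave in $c_S$.

A positive definite quadratic form is L♮-convex exactly when its matrix has nonpositive off-diagonal entries and nonnegative row sums. It is M♮-convex exactly when the inverse matrix has these properties [12, Section 2.1]. We call a symmetric matrix *strict* if its off-diagonal entries are negative and its row sums are positive. Under strictness, all four statements have local converses.

**Theorem 1.5.** *Let $f$ be $C^2$ near $x^*\in\mathbf R^k$, and put $M=\nabla^2f(x^*)$. On some neighborhood of $x^*$, $f$ is a uniform limit of functions of the form*

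(i) *$F^{\rm NF}(w_P)$, if $M$ is strict;*

(ii) *$F^{\rm NF}(c_P)$, if $-M$ is the inverse of a strict matrix and $\nabla f(x^*)>\mathbf 0$;*

(iii) *$F^{\rm LP}(w_S)$, if $M$ is the inverse of a strict matrix;*

(iv) *$F^{\rm LP}(c_S)$, if $-M$ is strict and $\nabla f(x^*)>\mathbf 0$.*

*Here $P$ is a parallel arc set, and $S$ is a set of complements of a totally unimodular matrix.*

The gradient conditions reflect the monotonicity of the optimal value in $c$.

Our networks have real capacities, and we claim nothing for integer capacities. The matrices in (iii) and (iv) are cographic, so these parts do not cover "series" arcs in networks. We leave open whether the logarithm in Theorem 1.2 is necessary, and where the threshold in Theorem 1.3 lies between $1/k^2$ and $2/(k+1)$.

Section 2 fixes the terminology, and Section 3 contains the proofs.

## 2 Definitions

### 2.1 L♮-convex Functions

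Put $T=\{0,1,\dots,k\}$, $n=k+1$, and $H=\{x\in\mathbf R^T\mid\sum_tx_t=0\}$. For $p\in\mathbf R^T$, let $\bar p$ be the mean of its coordinates, and let $p^\circ=p-\bar p\mathbf 1\in H$. The Euclidean norm is denoted by $|\cdot|$.

We identify a function $f$ of $k$ variables with the function $p\mapsto f(p_1-p_0,\dots,p_k-p_0)$, which depends only on $p^\circ$. In particular,

$$Q(p)=\tfrac n2|p^\circ|^2 .$$

A real-valued function on $\mathbf Z^k$ is *L♮-convex* if it is submodular as a function on $\mathbf Z^T$. For a convex function on $\mathbf R^k$ the definition is the same, with $\mathbf R^T$ in place of $\mathbf Z^T$. M♮-convex functions are the conjugates of L♮-convex functions; see [12] for the general theory.

### 2.2 Potential Networks

A *potential network* is a finite directed graph whose vertex set contains $T$, with a convex piecewise linear function $\varphi_e:\mathbf R\to\mathbf R$ on each arc $e$. Each $\varphi_e$ has finitely many breakpoints. The *energy* of a real potential $z$ on the vertices, and the *value* of the network, are

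$$E(z)=\sum_{e=(u,v)}\varphi_e(z(u)-z(v)),\qquad \Phi(p)=\inf\{E(z)\mid z|_T=p\}.$$

As $E$ is Lipschitz, $\Phi$ is finite everywhere if it is finite somewhere. We consider only this case.

A function on a finite set $D\subseteq\mathbf Z^T$ is *realizable* if it agrees there with the value of a potential network whose breakpoints are all integers. Gluing networks along $T$ adds their values, so the realizable functions form a convex cone. By interpolation at the integers, this cone contains $\psi(p_i-p_j)$ for every convex $\psi$. Hence it contains $Q$.

**Proposition 2.1.** *For every potential network, $w\mapsto\Phi(0,w)$ is a network function. It has integer weights if all breakpoints are integers.*

*Proof.* Linear programming duality gives

$$F^{\rm NF}=\inf_z\sum_{e=(u,v)}\ \max_{d(e)\le\xi\le c(e)}\xi\cdot\bigl(w(e)+z(u)-z(v)\bigr).$$

Write $\varphi_e(s)=\beta_0+\beta_1s+\sum_j\beta'_j\max(s-s_j,0)$ with $\beta'_j\ge0$. Replace $e$ by one arc with bounds $[\beta_1,\beta_1]$ and weight $0$, together with arcs with bounds $[0,\beta'_j]$ and weights $-s_j$. All constant terms, including those from loops, are supplied by a separate cycle of total weight one carrying a fixed flow.

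Add the parallel set $P=\{(0,t)\mid 1\le t\le k\}$ with bounds $[-\Lambda,\Lambda]$. The dual objective becomes

$$E(z)+\Lambda\sum_{t=1}^k|w_t+z(0)-z(t)|.$$

Take $\Lambda$ larger than the sum of the Lipschitz constants of the $\varphi_e$. Then resetting $z(t)$ to $z(0)+w_t$ does not increase the objective, so its infimum is $\Phi(0,w)$. □

## 3 Proofs

The construction imitates a convex body filled with a nonlinear conductor, with its boundary joined to the terminals $T$ by linear resistors. The resistors are chosen to make the field in the body uniform, so that the law of the conductor can be read off at the terminals.

Several ingredients are borrowed. Uniform fields in coated spheres are classical [7], and fine structures are known to produce general convex laws [3]. Graphs on the cells of hyperplane arrangements were used for variational problems in [9, 17]. Adding a level coordinate and certifying optimality by a flux are ideas from [1, 8]. Here these are combined into an exact finite construction, and the body is chosen so that the cost of the resistors grows slowly with $k$.

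### 3.1 A Network Built from a Convex Body

Let $K\subseteq H$ be a compact convex set of dimension $k$. Let $\mu$ be the surface measure on $\partial K$ divided by $\operatorname{vol}K$, and let $\nu(x)$ be the outer unit normal. The divergence theorem gives

$$\int\nu\,d\mu=\mathbf 0,\qquad \int\langle x,q\rangle\,\nu\,d\mu=q\quad(q\in H),\qquad\int\langle x,\nu\rangle\,d\mu=k.\tag{3.1}$$

**Proposition 3.1.** *Let $g_t:\partial K\to\mathbf R_+$ $(t\in T)$ be bounded and measurable, and let $D\subseteq\mathbf Z^T$ be finite and nonempty. For $p\in D$, let $q_p,b_p\in H$ and $W_p\in\mathbf R$, and put $y_p(x)=\bar p+\langle x,q_p\rangle$. Suppose that*

$$W_p\ge W_{p'}+\langle b_{p'},q_p-q_{p'}\rangle\qquad(p,p'\in D),\tag{3.2}$$

$$\sum_tg_t(x)\,(p_t-y_p(x))=\langle\nu(x),b_p\rangle\qquad(p\in D,\ \mu\text{-almost all }x).\tag{3.3}$$

*Then the following function is realizable on $D$:*

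$$U(p)=W_p+\frac12\int\sum_tg_t\,(p_t-y_p)^2\,d\mu .$$

*Proof.* Consider the cylinder $K\times[0,1]$ with coordinates $(x,\theta)$. Finitely many of the hyperplanes

$$\theta+y_p(x)=j\qquad(p\in D,\ j\in\mathbf Z)$$

meet it, and they divide it into convex cells. The vertices of our network are these cells and the elements of $T$.

A potential $z$ defines a piecewise constant function $Z(x,\theta)$. It is also defined almost everywhere on $\partial K\times[0,1]$, since no hyperplane is vertical. Put $\bar Z(x)=\int_0^1Z(x,\theta)\,d\theta$.

For $p\in D$, let $z_p$ equal $p$ on $T$ and be given on the cells by

$$Z_p(x,\theta)=\lfloor\theta+y_p(x)\rfloor .$$

Then $\bar Z_p=y_p$. We introduce two kinds of arcs and show that $z_p$ is optimal.

*Wall arcs.* Suppose that a cell $u$ lies directly above a cell $v$ along a $k$-dimensional wall, contained in a hyperplane $\theta+\langle x,\sigma\rangle={\rm const}$. Introduce an arc $e=(u,v)$ with *slope* $\sigma_e=\sigma$ and *jump* $J_e=z(u)-z(v)$. Let $\lambda_e$ be the volume of the projection of the wall to $K$, divided by $\operatorname{vol}K$.

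We also join the bottom of the cylinder to its top. Suppose that $u$ is the lowest and $v$ the highest cell over a subset of $K$ of relative volume $\lambda_e>0$. Introduce an arc $e=(u,v)$, again called a wall arc, with slope $\sigma_e=\mathbf 0$ and jump $J_e=z(u)+1-z(v)$.

Put $A_p(\sigma)=W_p+\langle b_p,\sigma-q_p\rangle$, and give each wall arc the energy

$$\lambda_e\max_{p'\in D}\ J_e\,A_{p'}(\sigma_e).$$

This is convex in $z(u)-z(v)$, and its only possible breakpoint is $0$ or $-1$. Let $E_1$ be the total energy of the wall arcs.

**Claim 1:** For $p\in D$ we have $E_1(z_p)=W_p$, and every $z$ satisfies

$$E_1(z)\ge W_p+\int(\bar Z-y_p)\langle\nu,b_p\rangle\,d\mu .$$

[Proof of Claim] On almost every vertical line, $z_p$ has exactly one nonzero jump. This jump equals $1$ and occurs at a wall arc of slope $q_p$. This includes the case $q_p=\mathbf 0$, $\bar p\in\mathbf Z$, where the jump occurs between top and bottom. By (3.2) we have $\max_{p'}A_{p'}(q_p)=W_p$, and so $E_1(z_p)=W_p$.

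For arbitrary $z$ we have

$$\sum_e\lambda_eJ_e=1,\qquad\sum_e\lambda_eJ_e\sigma_e=\int\bar Z\,\nu\,d\mu.\tag{3.4}$$

The first identity holds because the jumps on almost every vertical line telescope to $1$.

For the second, the outer normal of a cell $v$ integrates to zero over its boundary. Take the $H$-component of this equation and divide by $\operatorname{vol}K$. A wall above $v$ contributes $\lambda_e\sigma_e$, and a wall below $v$ contributes $-\lambda_e\sigma_e$. The top and bottom of the cylinder contribute nothing. The part in $\partial K\times[0,1]$ contributes the integral of $\nu\,d\mu\,d\theta$. Multiplying by $z(v)$ and summing over the cells gives the identity.

Now choose $p'=p$ in every maximum. By (3.4),

$$E_1(z)\ge W_p-\langle b_p,q_p\rangle+\int\bar Z\langle\nu,b_p\rangle\,d\mu .$$

Finally, $\langle b_p,q_p\rangle=\int y_p\langle\nu,b_p\rangle\,d\mu$ by (3.1). [End of Claim]

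*Terminal arcs.* Choose an integer $R$ larger than all the numbers $|p_t-z_p(v)|$, and define

$$\psi_\theta(s)=\max_{j\in\mathbf Z,\ |j|\le R}\{(j+\theta)s-j(j+1)/2\}.$$

The breakpoints of $\psi_\theta$ are integers. At an integer $s$ with $|s|<R$, its value is $s(s-1)/2+\theta s$ and its subdifferential is $[s-1+\theta,\ s+\theta]$.

For each $t\in T$ and each cell $v$, introduce an arc $e=(t,v)$ with

$$\varphi_e(s)=\iint g_t(x)\,\psi_\theta(s)\,d\mu\,d\theta,$$

where the integral is over the part of $\partial K\times[0,1]$ bounding $v$. This function is convex and piecewise linear with integer breakpoints. Let $E_2$ be the total energy of the terminal arcs.

**Claim 2:** For $p\in D$ we have $E_2(z_p)=U(p)-W_p$, and every $z$ with $z|_T=p$ satisfies

$$E_2(z)\ge E_2(z_p)-\int(\bar Z-y_p)\langle\nu,b_p\rangle\,d\mu .$$

[Proof of Claim] Fix $x$ and $t$, and put $\eta=p_t-y_p(x)$. Since $p_t$ is an integer, $p_t-Z_p(x,\theta)=\lceil\eta-\theta\rceil$. Write $\eta=i+\rho$ with $i\in\mathbf Z$ and $0\le\rho<1$. Then

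$$\int_0^1\psi_\theta(\lceil\eta-\theta\rceil)\,d\theta=\int_0^1\psi_\theta(i)\,d\theta+\int_0^\rho(i+\theta)\,d\theta=\frac{\eta^2}2 .$$

This gives the value of $E_2(z_p)$.

Moreover, $\eta$ is a subgradient of $\psi_\theta$ at $\lceil\eta-\theta\rceil$. Hence

$$\psi_\theta(p_t-Z)\ge\psi_\theta(p_t-Z_p)-(p_t-y_p)(Z-Z_p).$$

Multiply by $g_t$, sum over $t$, integrate, and use (3.3). [End of Claim]

Adding the two claims gives $E(z)\ge U(p)=E(z_p)$ whenever $z|_T=p$. Thus $\Phi(p)=U(p)$. □

### 3.2 Choice of the Body and the Resistors

Let $\gamma$ be a positive bounded measurable function on $\partial K$. We call $(K,\gamma)$ *admissible* if $K$ and $\gamma$ are invariant under $x\mapsto-x$ and under permutations of the coordinates, and

$$m(x)=x+\nu(x)/\gamma(x)\quad\text{satisfies}\quad\|m(x)\|_\infty\le1/n\quad\text{almost everywhere.}$$

For an admissible pair we use the nonnegative functions $g_t=\gamma\,(1/n+m_t)$, and we put $\Gamma=\int\gamma\,d\mu$. A permutation-invariant quadratic form on $H$ is a multiple of $|q|^2$. Hence there is $\alpha\ge0$ with $\int\gamma\langle x,q\rangle^2d\mu=\alpha|q|^2$ for all $q\in H$.

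**Proposition 3.2.** *Let $(K,\gamma)$ be admissible, $p\in\mathbf R^T$, $q\in H$, and $y(x)=\bar p+\langle x,q\rangle$. Then*

$$\sum_tg_t\,(p_t-y)=\langle\nu,p^\circ\rangle+\gamma\langle x,p^\circ-q\rangle,\tag{3.5}$$

$$\frac12\int\sum_tg_t\,(p_t-y)^2d\mu=\frac{\Gamma}{2n}|p^\circ|^2-(1+\alpha)\langle p^\circ,q\rangle+\frac\alpha2|q|^2.\tag{3.6}$$

*Proof.* We have $p_t-y=p^\circ_t-\langle x,q\rangle$, $\sum_tg_t=\gamma$, and $\sum_tg_tp^\circ_t=\langle\gamma x+\nu,p^\circ\rangle$. These give (3.5), and also

$$\sum_tg_t(p_t-y)^2=\sum_tg_t(p_t^\circ)^2-2\langle\gamma x+\nu,p^\circ\rangle\langle x,q\rangle+\gamma\langle x,q\rangle^2 .$$

Since $m$ is odd, $\int g_t\,d\mu=\Gamma/n$. Integrating and using (3.1) gives (3.6). □

The logarithm in Theorem 1.2 comes from the next estimate. It uses a ball that protrudes from a cube only in caps of small volume.

**Proposition 3.3.** *There is an admissible pair with $\Gamma\le28\,n^2\ln n$.*

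*Proof.* Put $\ell=1/(2n)$, $L=6\ln n$, and $r=\ell\sqrt{k/L}$. Let $B$ be the ball of radius $r$ about the origin of $H$, and let

$$K=\{x\in B\mid\|x\|_\infty\le\ell\}.$$

On the spherical part of $\partial K$, put $\gamma=1/r$, so that $m=2x$. On the remaining flat part, put $\gamma=1/\ell$, so that $m=x+\ell\nu$. In both cases $\|m\|_\infty\le2\ell=1/n$, and the pair is admissible.

We have $\langle x,\nu\rangle\ge0$ on $\partial K$, and $\langle x,\nu\rangle=r$ on the spherical part. By (3.1), that part has $\mu$-measure at most $k/r$. It contributes at most $k/r^2=4n^2L$ to $\Gamma$.

If $r\le\ell$, there is no flat part. Otherwise $k>L>6$. Let $\omega_j$ be the volume of the $j$-dimensional unit ball. Inscribing a double cone shows that $\omega_{k-1}\le k\omega_k/2$. Each of the $2n$ hyperplanes $x_t=\pm\ell$ is at distance at least $\ell$ from the origin, so its section with $B$ has area at most

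$$\omega_{k-1}(r^2-\ell^2)^{(k-1)/2}\le\frac k{2r}\Bigl(1-\frac Lk\Bigr)^{(k-1)/2}\operatorname{vol}B\le\frac k{2r}\,n^{-5/2}\operatorname{vol}B .$$

The last step uses $(k-1)/k\ge5/6$. The total area of the sections is therefore at most $\operatorname{vol}B/(2r)$.

Each cap removed from $B$ has volume at most $r$ times the area of its base. Hence $\operatorname{vol}K\ge\operatorname{vol}B/2$, and the flat part has $\mu$-measure at most $1/r<1/\ell$. It contributes at most $1/\ell^2=4n^2$ to $\Gamma$. Since $\ln n\ge1$, we obtain $\Gamma\le4n^2(L+1)\le28n^2\ln n$. □

### 3.3 Proof of Theorem 1.2

(i) On $\mathbf Z^T$, the mixed second difference in two distinct coordinates equals $-1$ for $Q$, and is at most $2\|h\|_\Delta$ for $h$. Hence $Q+h$ is L♮-convex when $\|h\|_\Delta\le1/2$.

Conversely, $h(w)=(\delta/2)(-1)^{w_1+w_2}$ has $\|h\|_\Delta=\delta$. The mixed difference of $Q+h$ in $w_1,w_2$ at the origin is $2\delta-1$, which is positive for $\delta>1/2$.

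(ii) Put $\kappa=28\ln n$, and regard $D$ as a subset of $\mathbf Z^T$ with $p_0=0$. By scaling and Proposition 2.1, it suffices to show that $\kappa Q+h$ is realizable whenever $\|h\|_\Delta\le1/4$.

Take the pair from Proposition 3.3 and put

$$q_p=b_p=p^\circ,\qquad W_p=\tfrac12|p^\circ|^2+h(p).$$

Condition (3.3) follows from (3.5). With $u=p-p'$, condition (3.2) reads

$$h(p')-h(p)\le\tfrac12|u^\circ|^2 .$$

To verify it, let $s$ be an integer nearest to $\bar u$. Each $u_t$ is an integer, so $|u_t-\bar u|\ge|s-\bar u|$. Therefore

$$\|u-s\mathbf 1\|_1\le|u-s\mathbf 1|^2=|u^\circ|^2+n(s-\bar u)^2\le2|u^\circ|^2 .$$

On $\mathbf Z^T$, the function $h$ is invariant under adding $\mathbf 1$, and a unit step in one coordinate changes it by at most $1/4$. Hence $|h(p)-h(p')|\le\frac14\|u-s\mathbf 1\|_1\le\frac12|u^\circ|^2$, as required.

Proposition 3.1 and (3.6) now show that

$$U(p)=h(p)+\Bigl(\frac\Gamma n-1-\alpha\Bigr)\frac{|p^\circ|^2}2=h(p)+\kappa_0Q(p)$$

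is realizable, where $\kappa_0\le\Gamma/n^2\le\kappa$. Adding the realizable function $(\kappa-\kappa_0)Q$ completes the proof. □

### 3.4 Proof of Theorem 1.3

Define a function on $H$ by

$$\phi=\frac{2k^2}n\Bigl(f-\bigl(1-\tfrac1{k^2}\bigr)Q\Bigr).$$

By hypothesis, both $\phi$ and $|x|^2-\phi(x)$ are convex. Hence $\phi$ is differentiable with a 2-Lipschitz gradient, and by [14, Theorem 2.1.5],

$$\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle\ge\tfrac14|\nabla\phi(x)-\nabla\phi(x')|^2.\tag{3.7}$$

For $p\in D$ put

$$b_p=\nabla\phi(p^\circ),\qquad q_p=2p^\circ-b_p,\qquad W_p=2\phi(p^\circ)-\tfrac12|b_p|^2 .$$

The left side of (3.2) minus its right side is

$$2\bigl[\phi(p^\circ)-\phi(p'^\circ)-\langle b_{p'},p^\circ-p'^\circ\rangle\bigr]-\tfrac12|b_p-b_{p'}|^2,$$

which is nonnegative by (3.7).

Let $K$ be the ball of radius $r=1/(2\sqrt{nk})$ about the origin, and let $\gamma=1/r$. Then $\gamma x=\nu$ and $m=2x$. Since $\|x\|_\infty\le\sqrt{k/n}\,|x|$ on $H$, the pair is admissible. By (3.1), $\alpha=1$ and $\Gamma=k/r^2=4nk^2$.

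The right side of (3.5) equals $\langle\nu,2p^\circ-q_p\rangle=\langle\nu,b_p\rangle$, so (3.3) holds. By (3.6),

$$U(p)=W_p+(2k^2-2)|p^\circ|^2+\tfrac12|2p^\circ-q_p|^2=2\phi(p^\circ)+2(k^2-1)|p^\circ|^2=\frac{4k^2}nf(p).$$

Thus $f$ is realizable on $D$, and Proposition 2.1 gives the first assertion.

For $j=1,2,\dots$, the function $4^jf(2^{-j}w)$ satisfies the same hypothesis as $f$. Realizing it and rescaling, we obtain a potential network whose value equals $f$ on $2^{-j}\mathbf Z^k\cap[-j,j]^k$. These convex functions converge to $f$ on a dense set, and hence locally uniformly [15, Theorem 10.8].

Finally, let $\lambda>2/n$ and $f=Q-(\lambda n/4)(w_1-w_2)^2$. Since $(p_1-p_2)^2\le2|p^\circ|^2$, both $Q-f$ and $f-(1-\lambda)Q$ are convex. The mixed difference of $f$ in $w_1,w_2$ is $\lambda n/2-1>0$. By Theorem 1.1, neither conclusion holds for this $f$. □

### 3.5 Proof of Theorem 1.4

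Uniformly bounded and uniformly Lipschitz convex functions on $[0,1]^k$ have $\varepsilon$-entropy $O(\varepsilon^{-k/2})$ [4]. This gives the upper bound.

For the lower bound, put $\delta=1/(112\ln n)$ and let $s$ be a positive integer. There are $2^{s^k}$ functions $h:\mathbf Z^k\to\{0,\delta\}$ supported in $\{1,\dots,s\}^k$. For each of them, Theorem 1.2 gives a network function $F_h$ equal to $Q+h$ at the integer points of $[-2s,2s]^k$.

Below, $C$ and $C'$ depend only on $k$. By convexity, $F_h\le Cs^2$ on this box. Also $F_h(w)+F_h(-w)\ge2F_h(\mathbf 0)=0$, so $|F_h|\le Cs^2$ there. Being convex, $F_h$ is therefore $C's$-Lipschitz on $[0,s]^k$.

The functions $F_h(sw)/(C's^2)$ belong to the class in the theorem. Their pairwise distances on $[0,1]^k$ are at least $\delta/(C's^2)$. Choosing $s$ of order $\varepsilon^{-1/2}$ so that this exceeds $2\varepsilon$ gives entropy $\Omega(\varepsilon^{-k/2})$. □

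### 3.6 Proof of Theorem 1.5

We write $\Phi(x)$ for $\Phi(0,x)$. Let $\mathcal C$ be the set of locally uniform limits of such functions on $\mathbf R^k$. It is a convex cone. It contains the affine functions, the functions $(x_i-x_j)^2$ with $x_0=0$, and, by Section 3.4, the functions in Theorem 1.3.

(i) Put $a_{ij}=-M_{ij}$ for $1\le i<j\le k$, and let $a_{0j}$ be the $j$-th row sum of $M$. These numbers are positive, and near $x^*$ we have

$$f(x)=(\text{affine function})+\frac12\sum_{0\le i<j\le k}a_{ij}(x_i-x_j)^2+u(x),$$

where $u$ and its first two derivatives vanish at $x^*$.

Let $\zeta$ be a smooth function of compact support that equals $1$ near the origin, and put $u_\rho(x)=u(x)\zeta((x-x^*)/\rho)$. The Hessian of $u_\rho$ tends to zero uniformly as $\rho\to0$. Put $a=\min a_{ij}$. For small $\rho$, the function $(1-\frac1{2k^2})(Q+u_\rho/a)$ satisfies the hypothesis of Theorem 1.3, so $aQ+u_\rho\in\mathcal C$. Adding the affine term and the terms $\frac12(a_{ij}-a)(x_i-x_j)^2$ gives a member of $\mathcal C$ that equals $f$ near $x^*$. Proposition 2.1 completes this case.

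(ii) Let $X$ be a closed ball about $x^*$ on which $f$ is strongly concave, and put

$$g(w)=\max_{x\in X}\{\langle w,x\rangle+f(x)\}.$$

Near $w^*=-\nabla f(x^*)<\mathbf 0$, the function $g$ is $C^2$, with Hessian $(-M)^{-1}$ at $w^*$. By the proof of (i), there are values $\Phi_j$ converging uniformly to $g$ on a closed ball $Y$ about $w^*$. We may assume that $Y$ lies in the negative orthant and that $g$ is strongly convex on $Y$.

Take the network of Proposition 2.1 with $\Lambda$ large. Set $w_P=\mathbf 0$ and lower the upper bounds on $P$ to $c$. Dualizing the constraint $\xi_P\le c$ gives

$$F^{\rm NF}_j(c)=\inf_{w\le\mathbf 0}\{\Phi_j(w)-\langle w,c\rangle\}.$$

For $c$ in a small ball about $x^*$, the function $g(w)-\langle w,c\rangle$ attains its minimum $f(c)$ at the interior point $-\nabla f(c)$ of $Y$. On $\partial Y$ it exceeds this minimum by a positive margin independent of $c$. For large $j$, the convex function $\Phi_j(w)-\langle w,c\rangle$ therefore attains its global minimum in $Y$. Hence $F_j^{\rm NF}\to f$ uniformly near $x^*$.

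(iii), (iv) We first express $-\Phi$ by a linear program on any prescribed box $X$. The *tensions* of a directed graph, that is, the vectors of potential differences, form the kernel of a totally unimodular matrix. Its circuits are the multiples of the signed minimal cuts [11].

Add the arcs $S=\{(t,0)\mid1\le t\le k\}$ to a potential network. They are complements, since a cut gives the same sign to all arcs of $S$ that it contains. Replace each original arc $e$ by a path with one arc for each linear piece of $-\varphi_e$ on $[-\Lambda,\Lambda]$, using the slope as weight and an interval of the length of the piece as bounds. The intervals are positioned so that their sum is $[-\Lambda,\Lambda]$. By concavity, the maximum weight of this path at total tension $s$ is $-\varphi_e(s)$ up to a constant. A pendant arc with fixed tension corrects the constants.

The box $X$ is a finite union of polytopes on which $\Phi$ is affine. Optimal potentials at their vertices, and convex combinations of these, have bounded tensions. So for large $\Lambda$, the maximum weight outside $S$, given tension $x\in X$ on $S$, equals $-\Phi(x)$.

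For (iii), let $g$ be the conjugate of $f$ restricted to a small ball about $x^*$. It is $C^2$ near $\nabla f(x^*)$, where its Hessian is $M^{-1}$. Choose $\Phi_j\to g$ uniformly on a box $X$ about $\nabla f(x^*)$, and use $X$ as the bounds on $S$. Then

$$F_j^{\rm LP}(w_S)=\max_{x\in X}\{\langle w_S,x\rangle-\Phi_j(x)\}$$

converges uniformly to $f(w_S)$ near $x^*$.

For (iv), choose a box $X=[d,d']$ about $x^*$ on which $f$ is increasing and on which there are values $\Phi_j\to-f$ uniformly. Put $w_S=\mathbf 0$ and $d_S=d$. Then

$$F_j^{\rm LP}(c_S)=\max\{-\Phi_j(x)\mid d\le x\le c_S\}$$

converges uniformly to $f(c_S)$ on $X$. □
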